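# SIGMA-CYCLIC MONOTONICITY AND THE CONTINUITY OF CONVEX POTENTIALS

Claude

*Autonomous unpublished manuscript*

It is shown that the subdifferential of a proper lsc convex function $f$ on a Banach space is $\sigma$-cyclically monotone if and only if the restriction of $f$ to $\operatorname{dom}(\partial f)$ is continuous, as conjectured by Daniilidis. This follows from an exact formula for sums along convergent infinite chains. The formula also holds for non-maximal cyclically monotone operators whose domain is convex, or has a convex closure with nonempty relative interior. In particular, a densely defined cyclically monotone operator is $\sigma$-cyclically monotone exactly when it is locally bounded. For an arbitrary operator, the existence of a convex potential whose restriction to the domain of the operator is continuous is characterised by cycles with small jumps. Already in $\mathbb R^2$ this property is strictly stronger than $\sigma$-cyclic monotonicity, and it cannot be expressed by imposing a Borel condition on all sequences in the graph.

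## 1. INTRODUCTION AND PREREQUISITES

By a theorem of Rockafellar [12], the cyclically monotone operators on a Banach space are the operators contained in the subdifferential of some proper lower semicontinuous (lsc) convex function. In [3], Daniilidis replaced finite cycles by sequences converging to their first term, and called the resulting property $\sigma$-cyclic monotonicity. His main result [3, Proposition 4] is that $T\subseteq\partial f$ has this property whenever $f|_{\operatorname{dom}(\partial f)}$ is continuous. He deduced that a densely defined cyclically monotone operator has it if the space is finite dimensional, or if the operator has a locally bounded selection [3, Propositions 6 and 9]. He also gave two subdifferentials without the property, and conjectured that for $T=\partial f$ his continuity assumption is necessary. We know of no earlier solution of this conjecture.

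In this article we prove the conjecture in every Banach space, in a pointwise and quantitative form. The supremum of the sums along infinite cycles based at a point equals the upward jump of $f$ there, and cycles of arbitrarily small length suffice. The same formula holds for the subgradients of least norm, for operators with convex domain, and for operators whose domain has a convex closure with nonempty relative interior (Theorem 2). It thus also yields the converse of [3, Proposition 9]. For general domains, $\sigma$-cyclic monotonicity no longer produces a convex function that is continuous on the domain of the operator. We give a condition that is necessary and sufficient for every operator (Theorem 10), and we show that no Borel condition on sequences can replace it (Theorem 12).

The closest earlier tools come from the integration of subdifferentials. The recovery of $f$ from finite chains of $\partial f$ is due to Rockafellar [12]. Direct proofs were given by Taylor [13] and by Ivanov and Zlateva [7], and a local integration theorem by Thibault and Zagrodny [14]. Proposition 4 below is a version of this Riemann sum idea which controls the length of the chain and does not require maximality. The chains with jumps in Theorem 10 are inspired by the construction of continuous Lyapunov functions in topological dynamics [2, 6]. For other variants of cyclic monotonicity see the survey [4].

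Throughout, $X$ is a real Banach space with dual $X^*$, $B_\delta(x)$ is the open ball with centre $x$ and radius $\delta$, and $\mathbb N=\{0,1,2,\dots\}$. An operator $T:X\to2^{X^*}$ is identified with its graph, which is assumed nonempty. We write $D=\operatorname{dom}(T)$ and $K=\overline D$. A *potential* of $T$ is a proper lsc convex function $f:X\to\mathbb R\cup\{+\infty\}$ with $T\subseteq\partial f$, that is,

$$f(y)\ge f(x)+x^*(y-x)\qquad\text{for all }(x,x^*)\in T,\ y\in X. \tag{1}$$

A potential is *relatively continuous* if $f|_D$ is continuous. If a function $r:D\to\mathbb R$ satisfies (1) for all $y\in D$, then

$$f(y)=\sup\{r(x)+x^*(y-x):(x,x^*)\in T\} \tag{2}$$

is a potential which equals $r$ on $D$, and it is the least such potential.

For a potential $f$ and $x\in K$ we put

$$\bar f(x)=\inf_{\delta>0}\ \sup\{f(y):y\in D\cap B_\delta(x)\}. \tag{3}$$

The function $\bar f$ is upper semicontinuous on $K$. Since $f$ is lsc, replacing $D$ by $K$ does not change the supremum in (3). Hence, for $x\in D$, the equality $\bar f(x)=f(x)$ is equivalent to the continuity at $x$ of $f|_D$, and also to that of $f|_K$.

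We use the following standard facts (see [5, 10]).

- *Ekeland's principle.* If $g:X\to\mathbb R\cup\{+\infty\}$ is lsc and bounded below, and $g(z)<+\infty$, then some $u$ with $g(u)\le g(z)$ minimises $g+\|\cdot-u\|$.
- *The sum rule.* If $f$ is proper and convex, $h$ is convex and $\lambda$-Lipschitz on $X$, and $u$ minimises $f+h$, then $\partial f(u)$ has an element of norm at most $\lambda$.
- On the interior of its domain, a proper lsc convex function is continuous, and its subdifferential is nonempty and locally bounded.

## 2. MAIN RESULTS

A *chain* of $T$ is a finite or infinite sequence of pairs $(x_i,x_i^*)\in T$, $i=0,1,\dots$. Its *length* is $\sum_i\|x_{i+1}-x_i\|$, and its *partial sums* are

$$S_n=\sum_{i=0}^{n-1}x_i^*(x_{i+1}-x_i).$$

For $a\in D$ and $x\in K$, let $\Lambda(a,x)$ be the supremum of $\limsup_n S_n$ over all infinite chains with $x_0=a$ and $x_n\to x$. Constant chains show that $\Lambda(a,a)\ge0$. The notion introduced in [3] can then be stated as follows.

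**DEFINITION 1.** $T$ is *$\sigma$-cyclically monotone* if $\Lambda(a,a)=0$ for every $a\in D$.

Such an operator is cyclically monotone, as eventually constant chains show, so it has a potential by Rockafellar's theorem. For any potential $f$, adding the inequalities (1) as in [3, Proposition 4] gives

$$S_n\le f(x_n)-f(x_0),\qquad\text{and hence}\qquad\Lambda(a,x)\le\bar f(x)-f(a). \tag{4}$$

Our main result gives conditions under which the last inequality is an equality. We use the convention $\operatorname{dist}(0,\emptyset)=+\infty$.

**THEOREM 2.** *Let $f$ be a potential of $T$, and assume one of the following.*

(A) *There is $M>0$ such that $\operatorname{dist}(0,T(x))\le M\,(1+\operatorname{dist}(0,\partial f(x)))$ for all $x\in\operatorname{dom}(\partial f)$. This holds in particular if $T=\partial f$.*

(B) *$D$ is convex.*

(C) *$K$ is convex and has nonempty interior relative to its closed affine hull.*

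*Then*

$$\Lambda(a,x)=\bar f(x)-f(a)\qquad\text{for all }a\in D,\ x\in K. \tag{5}$$

*Moreover, for any $a^*\in T(a)$ and $\varepsilon>0$, the supremum defining $\Lambda(a,x)$ may be restricted to chains which start at $(a,a^*)$ and have length less than $\|x-a\|+\varepsilon$.*

For the proof we need a definition and two propositions.

**DEFINITION 3.** A point $z\in X$ is *approachable* if there are $(u_k,u_k^*)\in T$ with $u_k\to z$ and $\liminf_k u_k^*(z-u_k)\ge0$.

Every point of $D$ is approachable, by a constant sequence.

**PROPOSITION 4.** *Let $f$ be a potential of $T$, let $(a,a^*),(b,b^*)\in T$, and suppose that all points of the segment $[a,b]$ are approachable. For every $\varepsilon>0$ there is a finite chain from $(a,a^*)$ to $(b,b^*)$ whose length is less than $\|b-a\|+\varepsilon$ and whose last partial sum exceeds $f(b)-f(a)-\varepsilon$.*

PROOF: Fix $m\ge2$ and $\eta>0$, and put $z_i=a+(i/m)(b-a)$ for $0\le i\le m$. By convexity, each $f(z_i)$ is finite. Let $1\le i\le m-1$, and let $(u_k,u_k^*)$ be as in Definition 3 for the point $z_i$. Since $z_{i+1}-u_k=2(z_i-u_k)-(z_{i-1}-u_k)$, relation (1) gives

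$$u_k^*(z_{i+1}-u_k)\ge2u_k^*(z_i-u_k)+f(u_k)-f(z_{i-1}).$$

As $f$ is lsc, it follows that

$$\liminf_k u_k^*(z_{i+1}-u_k)\ge f(z_i)-f(z_{i-1}). \tag{6}$$

Set $(x_0,x_0^*)=(a,a^*)$. For $i=1,\dots,m-1$, in this order, choose $(x_i,x_i^*)\in T$ such that

$$\|x_i-z_i\|<\eta,\qquad|x_{i-1}^*(x_i-z_i)|<\eta,\qquad x_i^*(z_{i+1}-x_i)>f(z_i)-f(z_{i-1})-\eta.$$

This is possible by (6), because $x_{i-1}^*$ is already fixed when $x_i$ is chosen. Finally set $(x_m,x_m^*)=(b,b^*)$. The length of this chain is at most $\|b-a\|+2m\eta$, and

$$\begin{aligned}
S_m&=\sum_{i=0}^{m-1}\big[x_i^*(z_{i+1}-x_i)+x_i^*(x_{i+1}-z_{i+1})\big]\\
&\ge\tfrac1m\,a^*(b-a)+f(z_{m-1})-f(a)-2m\eta\\
&\ge f(b)-f(a)-\tfrac1m\,(b^*-a^*)(b-a)-2m\eta,
\end{aligned}$$

where the last step uses (1) at $(b,b^*)$. It remains to take $m$ large and then $\eta$ small. □

For $T=\partial f$, part (i) of the next proposition is a known refinement of the Brøndsted–Rockafellar theorem [1]; see [9, Theorem 5 and Remark 5.1].

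**PROPOSITION 5.** *Let $f$ be a potential of $T$.*

(i) *If* (A) *holds, then every point of $\operatorname{dom}(f)$ is approachable.*

(ii) *If $K$ is convex and $f$ is bounded above on an open ball $B\subseteq K$, then every point of $K$ is approachable.*

PROOF: (i) Fix $z\in\operatorname{dom}(f)$ and $(a,a^*)\in T$. For integers $k>\|a^*\|$, the function $g_k=f+k\|\cdot-z\|$ satisfies

$$g_k(u)\ge f(a)+a^*(z-a)+(k-\|a^*\|)\,\|u-z\|\qquad(u\in X). \tag{7}$$

By Ekeland's principle, some $u_k$ with $g_k(u_k)\le f(z)$ minimises $g_k+\|\cdot-u_k\|$. By the sum rule, $\partial f(u_k)$ has an element of norm at most $k+1$. Hence (A) provides $u_k^*\in T(u_k)$ with $\|u_k^*\|\le M(k+2)+1$. From (7) we get $u_k\to z$, and therefore

$$\limsup_k k\|u_k-z\|\le f(z)-\liminf_k f(u_k)\le0.$$

Thus $u_k^*(z-u_k)\to0$.

(ii) Let $f\le\mu$ on $B$, and let $z\in K$. For $0<t<1$ the nonempty open set $z+t(B-z)$ lies in $K$, so it meets $D$. Choose $(u_t,u_t^*)\in T$ with $u_t=z+t(c_t-z)$ and $c_t\in B$. Then $u_t\to z$ as $t\to0$, and by (1)

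$$u_t^*(z-u_t)=-\frac t{1-t}\,u_t^*(c_t-u_t)\ge-\frac t{1-t}\,\big(\mu-f(u_t)\big).$$

Again by (1), $f$ is bounded below on bounded sets. So the lower limit of the right side as $t\to0$ is nonnegative. □

PROOF OF THEOREM 2: Fix $(a,a^*)\in T$, $x\in K$ and $\eta>0$. In view of (4), it suffices to find a chain starting at $(a,a^*)$, with $x_n\to x$, of length at most $\|x-a\|+3\eta$, such that

$$\limsup_nS_n\ge\bar f(x)-f(a)-\eta. \tag{8}$$

Suppose first that every point of the convex hull of $D$ is approachable. Put $(y_0,y_0^*)=(a,a^*)$, and choose $(y_k,y_k^*)\in T$ for $k\ge1$ with $\|y_k-x\|<2^{-k}\eta$ and $f(y_k)\to\bar f(x)$. Join $(y_{k-1},y_{k-1}^*)$ to $(y_k,y_k^*)$ by Proposition 4 with $\varepsilon=2^{-k}\eta$, and concatenate these chains. The total length is at most

$$\sum_{k\ge1}\big(\|y_k-y_{k-1}\|+2^{-k}\eta\big)\le\|x-a\|+3\eta.$$

The resulting sequence $(x_n)$ is therefore Cauchy, and it converges to $x$ because its subsequence $(y_k)$ does. The partial sum ending at $y_k$ exceeds $f(y_k)-f(a)-\eta$, which gives (8). This settles case (B) and, by Proposition 5(i), case (A).

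Now assume (C). After a translation, the closed affine hull of $K$ is a closed subspace $Y$. Restricting $f$ and all the functionals $x^*$ to $Y$ changes neither $\bar f$ nor the lengths and partial sums of chains. So we may assume that $\Omega=\operatorname{int}K$ is nonempty. It is then dense in the convex set $K$.

If $\bar f$ is finite at some point of $\Omega$, then $f$ is bounded above on a ball contained in $K$. Proposition 5(ii) then brings us back to the situation already treated. There remains the case where $\bar f=+\infty$ on $\Omega$.

CLAIM. *In this case, for any nonempty open sets $U,V\subseteq\Omega$ there are $(u,u^*)\in T$ and $v\in V$ with $u\in U$ and $u^*(v-u)>1$.*

PROOF: Fix $z\in U$ and choose $(u_k,u_k^*)\in T$ with $u_k\to z$ and $f(u_k)\to+\infty$. For each $y\in D$ we have

$$u_k^*(y-u_k)\le f(y)-f(u_k)\to-\infty.$$

Hence $\|u_k^*\|\to\infty$, and the functionals $e_k^*=u_k^*/\|u_k^*\|$ satisfy $\limsup_k e_k^*(y-z)\le0$ for $y\in D$. Since they have norm one, this inequality extends to all $y\in K$. As $z$ is interior to $K$, we conclude that $e_k^*(h)\to0$ for every $h\in X$.

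Take a ball $B_\delta(w)\subseteq V$ and vectors $h_k$ with $\|h_k\|<\delta$ and $e_k^*(h_k)>\delta/2$. Since $e_k^*(w-u_k)\to0$,

$$u_k^*(w+h_k-u_k)=\|u_k^*\|\,\big(e_k^*(h_k)+e_k^*(w-u_k)\big)\to+\infty.$$

So $(u_k,u_k^*)$ and $v=w+h_k$ have the required properties for large $k$. □

The sets $V_n=\Omega\cap B_{2^{-n}\eta}(x)$ are open and nonempty. Put $(x_0,x_0^*)=(a,a^*)$ and $U_1=V_1$. Given a nonempty open set $U_n\subseteq V_n$, the claim provides $(x_n,x_n^*)\in T$ with $x_n\in U_n$ for which the open set

$$U_{n+1}=\{v\in V_{n+1}:x_n^*(v-x_n)>1\}$$

is nonempty. The chain so obtained converges to $x$ and has length at most $\|x-a\|+2\eta$. Moreover $x_n^*(x_{n+1}-x_n)>1$ for all $n\ge1$. Hence $S_n\to+\infty$, and (8) holds. □

The first consequence is the conjecture of [3].

**COROLLARY 6.** *Let $f$ be a proper lsc convex function on a Banach space. The following are equivalent.*

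(i) *$\partial f$ is $\sigma$-cyclically monotone.*

(ii) *The restriction of $f$ to $\operatorname{dom}(\partial f)$ is continuous.*

(iii) *The restriction of $f$ to the closure of $\operatorname{dom}(f)$ is continuous at every point of $\operatorname{dom}(\partial f)$.*

*In* (i) *one may replace $\partial f$ by any selection of subgradients of least norm defined on $\operatorname{dom}(\partial f)$.*

PROOF: Both $\partial f$ and such a selection satisfy (A). By Proposition 5(i), $K$ is the closure of $\operatorname{dom}(f)$. By (5), $\Lambda(a,a)=0$ exactly when $\bar f(a)=f(a)$, and the remark after (3) completes the proof. □

One cannot replace $\operatorname{dom}(\partial f)$ by $\operatorname{dom}(f)$ in (ii). Indeed, let $f(s,t)=t^2/s-\sqrt s$ for $s>0$, let $f(0,0)=0$, and let $f=+\infty$ elsewhere. Then $\operatorname{dom}(\partial f)=\{s>0\}$, so (ii) holds, while $f(t^2,t)\to1$ as $t\searrow0$.

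**COROLLARY 7.** *An operator satisfying* (B) *or* (C) *is $\sigma$-cyclically monotone if and only if it has a relatively continuous potential, and in that case all its potentials are relatively continuous. This applies to every operator in $\mathbb R^n$ whose domain has convex closure.*

PROOF: Either condition implies that a potential exists, and (5) with $x=a$ applies to each potential. Every nonempty convex subset of $\mathbb R^n$ has nonempty relative interior. □

**COROLLARY 8.** *For a densely defined cyclically monotone operator $T$ on a Banach space, the following are equivalent.*

(i) *$T$ is $\sigma$-cyclically monotone.*

(ii) *$\Lambda(a,x)<+\infty$ for some $a\in D$ and $x\in X$.*

(iii) *$T$ has a bounded selection on $D\cap U$ for some nonempty open set $U$.*

(iv) *$T$ is bounded on a neighbourhood of each point of $X$.*

(v) *Every potential of $T$ is finite and continuous on $X$.*

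PROOF: Let $f$ be any potential. Under (ii), $\bar f$ is finite somewhere by (5). The same holds under (iii), since $f(u)\le f(a)+u^*(u-a)$ for $(u,u^*)\in T$ and $a\in D$. In both cases the dense convex set $\operatorname{dom}(f)$ has an interior point, so it equals $X$, and (v) follows. Condition (v) gives (i) by (4), and (iv) by the local boundedness of $\partial f$. The implications (i)⇒(ii) and (iv)⇒(iii) are immediate. □

In particular, whenever a lsc convex function has a dense domain different from $X$, its subdifferential satisfies $\Lambda(a,a)=+\infty$ at every point of its domain. The counterexample of [3, Proposition 8] is of this kind.

It was suggested in [3] that the conjecture might be proved by finding points $y_n$, converging to a given discontinuity, with $f$ strictly increasing on every segment $[y_n,y_{n+1}]$. The next example shows that such points need not exist. It also shows that Corollary 6 fails if $\limsup$ is replaced by $\liminf$ in the definition of $\Lambda$.

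**EXAMPLE.** Let $K=\{(s,t)\in\mathbb R^2:t\ge s^2\}$. For $j\ge1$ put $\alpha_j=1/(j+1)$, $\beta_j=1/j$ and

$$\ell_j(s,t)=\frac{4\big((\alpha_j+\beta_j)s-\alpha_j\beta_j-t\big)}{(\beta_j-\alpha_j)^2},\qquad\Delta_j=\{x\in K:\ell_j(x)>0\}.$$

The maximum of $\ell_j$ on $K$ is $1$. The sets $\Delta_j\subseteq(\alpha_j,\beta_j)\times[0,\beta_j^2]$ are pairwise disjoint and open in $K$. Let $f=\max\{0,\sup_j\ell_j\}$ on $K$ and $f=+\infty$ outside $K$. This lsc convex function equals $\ell_j$ on $\Delta_j$ and vanishes on the rest of $K$, so $\operatorname{dom}(\partial f)=K$. The restriction $f|_K$ is continuous except at the origin, where $f(0)=0$ and $\bar f(0)=1$.

A connected subset of $K$ on which $f>0$ lies in a single $\Delta_j$, and so stays away from the origin. This excludes points $y_n\to0$ as above.

Now take a chain of $\partial f$ with $x_0=0$ and $x_n\to0$. By (4), $S_n\le f(x_n)$, so $S_n\le0$ if $x_n$ lies in no $\Delta_j$. If $x_n\in\Delta_j$ and $x_{n+1}\notin\Delta_j$, then $f=\ell_j$ on an initial part of $[x_n,x_{n+1}]$. Hence

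$$x_n^*(x_{n+1}-x_n)\le\ell_j(x_{n+1})-\ell_j(x_n)\le-f(x_n),$$

and $S_{n+1}\le0$. One of these two situations occurs infinitely often, so $\liminf_nS_n\le0$. For infinite cycles based at any other point of $K$, this inequality follows from (4).

We now turn to operators with arbitrary domain. A *gauge* is a sequence $\delta=(\delta_i)_{i\ge0}$ of functions $\delta_i:D\to(0,\infty)$. For $a,x\in D$ put

$$R_\delta(a,x)=\sup\ \sum_{i=0}^nx_{i+1}^*(y_i-x_{i+1}), \tag{9}$$

where the supremum is over all $n\ge0$, all $(x_1,x_1^*),\dots,(x_{n+1},x_{n+1}^*)\in T$ with $x_{n+1}=a$, and all $y_0,\dots,y_n\in D$ with $\|y_i-x_i\|<\delta_i(x_i)$; here $x_0=x$. Thus one travels from $a$ to $x$, with a small jump from $y_i$ to $x_i$ after each step. When $x=a$ and $y_i=x_i$ for all $i$, the sum is that of an ordinary finite cycle.

**DEFINITION 9.** $T$ is *stably cyclically monotone* if $\inf_\delta R_\delta(a,a)=0$ for every $a\in D$.

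**THEOREM 10.** *For any operator $T$ with nonempty graph, the following are equivalent.*

(i) *$T$ has a relatively continuous potential.*

(ii) *$T$ is stably cyclically monotone.*

(iii) *$R_\delta(a,a)<+\infty$ for some $a\in D$ and some gauge $\delta$.*

*In this case, for each $a\in D$ there is a least relatively continuous potential vanishing at $a$, and it equals $\inf_\delta R_\delta(a,\cdot)$ on $D$.*

PROOF: For a given $a\in D$ write $r(x)=\inf_\delta R_\delta(a,x)$. Taking $n=0$ and $y_0=x$ in (9) gives $r(x)\ge a^*(x-a)$ for $a^*\in T(a)$. In particular $r>-\infty$ and $r(a)\ge0$.

(i)⇒(ii). Let $g$ be a relatively continuous potential and let $\varepsilon>0$. Choose $\delta_i(z)$ so that $g(y)\le g(z)+2^{-i-1}\varepsilon$ whenever $y\in D$ and $\|y-z\|<\delta_i(z)$. By (1), the $i$th term in (9) is at most $g(x_i)-g(x_{i+1})+2^{-i-1}\varepsilon$. Summing, and letting $\varepsilon\to0$, we obtain

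$$r(x)\le g(x)-g(a)\qquad(x\in D). \tag{10}$$

Hence $r(a)=0$. The implication (ii)⇒(iii) is clear.

(iii)⇒(i). Let $a$ be as in (iii), so that $r(a)<+\infty$. Let $\delta$ be any gauge, and let $\delta'=(\delta_{i+1})_{i\ge0}$. Take $(z,z^*)\in T$ and $x,y\in D$ with $\|y-x\|<\delta_0(x)$. Given any sum admissible for $R_{\delta'}(a,z)$, raise its indices by one and set $x_0=x$, $y_0=y$, $x_1^*=z^*$. The result is admissible for $R_\delta(a,x)$. Therefore

$$R_\delta(a,x)\ge z^*(y-z)+R_{\delta'}(a,z)\ge z^*(y-z)+r(z). \tag{11}$$

Taking $y=x$ in (11), and then the infimum over $\delta$, gives $r(x)\ge r(z)+z^*(x-z)$. With $x=a$ this shows that $r$ is finite on $D$. Hence (2) extends $r$ to a potential $f$, and in particular $r$ is lsc on $D$.

Taking instead $z=y$ in (11) gives $r(y)\le R_\delta(a,x)$ for all $y\in D$ near $x$. As $\delta$ is arbitrary, $r$ is upper semicontinuous at $x$. Thus $f$ is relatively continuous.

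Finally, if the three conditions hold, this construction applies to every $a\in D$ and gives $f(a)=0$. By (10), (1) and (2), we have $f\le g$ on $X$ for every relatively continuous potential $g$ with $g(a)=0$. □

Unlike Definition 1, this criterion asks for the existence of an auxiliary object. To see that a test on sequences cannot do the same work, we attach a planar operator to each countable linear order. Let $\mathrm{LO}$ be the compact metrisable space of linear orders on $\{1,2,\dots\}$, with the topology of pointwise convergence of their indicator functions.

For $L\in\mathrm{LO}$, extend $L$ to $\mathbb N$ by making $0$ the least element. Order $Q=\mathbb N\times\mathbb N$ by letting $(m,n)\prec(m',n')$ if $m<_Lm'$, or if $m=m'$ and $n<n'$. Put

$$w_{(m,n)}=2^{-m-n-2},\qquad t_q=\sum_{q'\prec q}w_{q'},\qquad E=\{t_q:q\in Q\}\cup\{1\}.$$

The weights have sum $1$, the map $q\mapsto t_q$ is strictly increasing into $[0,1)$, and $t_{(0,0)}=0$. For $q=(m,n)$, the two points of $E$ which follow $t_q$ are $t_{(m,n+1)}=t_q+w_q$ and $t_{(m,n+2)}=t_q+\frac32w_q$.

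To each $s\in E$ we attach a quadratic polynomial $\varphi_s$ vanishing at $s$:

$$\varphi_{t_q}(t)=2w_q^{-2}(t-t_q)(t_q+w_q-t),\qquad\varphi_1(t)=(1-t)(1-4t).$$

Let $\pi(t)=(t,t^2)$. There is a unique $v_s\in\mathbb R^2$ with $\varphi_s(t)=\langle v_s,\pi(t)-\pi(s)\rangle$ for all $t$. We define

$$T_L=\{(\pi(s),v_s):s\in E\}.$$

**PROPOSITION 11.** *Every operator $T_L$ is $\sigma$-cyclically monotone. It has a relatively continuous potential if and only if $L$ is not a well-order.*

PROOF: By (1) and (2), the functions $f\circ\pi|_E$, with $f$ a potential, are exactly the functions $u:E\to\mathbb R$ satisfying

$$u(t)-u(s)\ge\varphi_s(t)\qquad(s,t\in E). \tag{12}$$

The potential is relatively continuous exactly when $u$ is continuous on $E$.

Let $I$ be a nonempty initial segment of $(\mathbb N,<_L)$, and put $\gamma_I=\sum_{m\in I}2^{-m-1}$. Then $t_{(m,n)}<\gamma_I$ if and only if $m\in I$. Define $u_I$ on $E$ by $u_I(t)=1$ for $t<\gamma_I$ and $u_I(t)=0$ for $t\ge\gamma_I$. We check (12) for $u_I$.

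If $s=t_q$ with $q=(m,n)$, then $\varphi_s\le0$ on $E$, so only the case $u_I(s)=1$, $u_I(t)=0$ matters. In that case $m\in I$ and $t\ge\gamma_I>t_q+\frac32w_q$, whence $\varphi_s(t)\le-\frac32$. If $s=1$, then $u_I(s)=0$. Here (12) holds because $u_I(0)=\varphi_1(0)=1$, while $\varphi_1\le0$ on $E\setminus\{0\}\subseteq[\frac14,1]$.

The function $u_I$ is continuous at each point of $E\setminus\{\gamma_I\}$. The choices $I=\{0\}$ and $I=\mathbb N$ give $\gamma_I=\frac12$ and $\gamma_I=1$. So for every $a\in\pi(E)$ some potential satisfies $\bar f(a)=f(a)$. By (4), $T_L$ is $\sigma$-cyclically monotone.

Suppose that $L$ has an infinite descending sequence $(m_j)$, and let $I=\{m:m<_Lm_j\text{ for all }j\}$. Then $0\in I$, and the complement of $I$ is nonempty and has no least element. Hence $\gamma_I<1$, and $t_{(m,n)}>\gamma_I$ for $m\notin I$. Thus $\gamma_I\notin E$, and $u_I$ is continuous on $E$.

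Suppose finally that $L$ is a well-order, so that $\prec$ is one too, and let $u$ be a continuous solution of (12). Then $u(t_{(m,n+1)})\ge u(t_{(m,n)})$ for all $m,n$. If $q=(m,0)$ with $m\ne0$, the predecessors of $q$ form a nonempty set with no largest element, so $t_q=\sup_{q'\prec q}t_{q'}$. Likewise $1=\sup_qt_q$. Transfinite induction and continuity now give $u(t_q)\ge u(0)$ for all $q$, and then $u(1)\ge u(0)$. This contradicts $u(0)-u(1)\ge\varphi_1(0)=1$. □

For the usual order, $E$ is compact. So there is a single-valued $\sigma$-cyclically monotone operator on a countable compact subset of $\mathbb R^2$ with no relatively continuous potential. No such example exists in $\mathbb R$, by the proof of [3, Corollary 5].

Cyclic monotonicity and $\sigma$-cyclic monotonicity in $\mathbb R^2$ both have the form "every infinite chain of $T$ belongs to $\mathcal B$", for a fixed Borel set $\mathcal B$ of sequences. After reindexing, so does any Borel condition imposed on all countable families of chains. We rule out all these conditions by means of the Lusin–Sierpiński theorem: the set $\mathrm{WO}$ of well-orders is not an analytic subset of $\mathrm{LO}$ (see [8, Theorem 27.12]).

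**THEOREM 12.** *There is no coanalytic set $\mathcal B\subseteq(\mathbb R^2\times\mathbb R^2)^{\mathbb N}$, and in particular no Borel set, with the following property: a $\sigma$-cyclically monotone operator in $\mathbb R^2$ with countable graph has a relatively continuous potential if and only if all its infinite chains belong to $\mathcal B$.*

PROOF: Give $Q'=Q\cup\{\infty\}$ the discrete topology and put $t_\infty=1$. For each $q\in Q$, the number $t_q$ is the sum of a uniformly convergent series of continuous functions of $L$. Hence, for each $q\in Q'$, the pair $\zeta_q(L)=(\pi(t_q),v_{t_q})$ depends continuously on $L$. The map

$$\Phi\big(L,(q_n)_n\big)=\big(\zeta_{q_n}(L)\big)_n$$

is therefore continuous on the Polish space $\mathrm{LO}\times(Q')^{\mathbb N}$. For fixed $L$, its values are exactly the infinite chains of $T_L$.

If $\mathcal B$ existed, Proposition 11 would show that $\mathrm{WO}$ is the projection onto $\mathrm{LO}$ of the analytic set $\{\Phi\notin\mathcal B\}$. Thus $\mathrm{WO}$ would be analytic, a contradiction. □

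Our last result shows that, in infinite dimensions, the interior condition in (C) cannot be dropped from Corollary 7, and hence from Theorem 2. The construction borrows the device used by Poulsen [11] to build a simplex with dense extreme points.

**PROPOSITION 13.** *There is a $\sigma$-cyclically monotone operator on a separable Hilbert space whose domain has convex closure and which has no relatively continuous potential.*

PROOF: Let $T_0=T_L$, where $L$ is the usual order. Let $D_0=\pi(E)$, let $C_0$ be the convex hull of $D_0$, and let $\rho$ be its diameter. The interior $G$ of $C_0$ in $\mathbb R^2$ is nonempty. Let $f_1,f_2$ be potentials of $T_0$ corresponding to the functions $u_I$ with jumps at $\gamma_1=\frac12$ and $\gamma_2=1$. Both are finite on $C_0$.

If $s\in E$ and $s\ne\gamma_j$, then

$$f_j(\pi(t))\le f_j(\pi(s))+(s-\gamma_j)^{-2}(t-s)^2\qquad(t\in E).$$

The right side is an affine function of $\pi(t)$. By convexity this affine function majorises $f_j$ on $C_0$, and it agrees with $f_j$ at $\pi(s)$. Since $f_j$ is lsc, $f_j|_{C_0}$ is continuous at $\pi(s)$. At each $p\in G$, both $f_j$ are continuous and subdifferentiable. So there is $\lambda(p)>0$ with

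$$f_j(p')-f_j(p)\ge-\lambda(p)\|p'-p\|\qquad(p'\in\mathbb R^2,\ j=1,2). \tag{13}$$

Let $X=\mathbb R^2\oplus\ell^2$, let $P$ be the orthogonal projection onto $\mathbb R^2$, and let $(e_n)_{n\ge1}$ be the standard basis of $\ell^2$. Define inductively

$$d_n=z_n+\frac{e_n}n,\qquad C_n=\operatorname{conv}(C_{n-1}\cup\{d_n\}),\qquad\text{where }z_n\in C_{n-1}\cap P^{-1}(G).$$

Then $P(C_n)=C_0$. Moving towards a point of $G$ shows that $C_n\cap P^{-1}(G)$ is dense in $C_n$.

The points $z_n$ are chosen as follows. Fix a list $(k(n),i(n))_{n\ge1}$ in which every element of $\mathbb N^2$ occurs infinitely often and $k(n)<n$. Once $C_k$ is defined, fix a dense sequence $(z_{k,i})_i$ in $C_k\cap P^{-1}(G)$. Take $z_n=z_{k(n),i(n)}$. Every $z_{k,i}$ is then a cluster point of $(d_n)$. So the closure $K$ of $D=D_0\cup\{d_n:n\ge1\}$ equals the closure of $\bigcup_nC_n$, and is convex.

Consider the closed convex set

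$$H_n=\{y\in X:\|P(y-d_n)\|\le n\rho\,\langle e_n,d_n-y\rangle\}.$$

It contains $C_{n-1}$ and $d_n$, and it is invariant under adding multiples of $e_m$ for $m>n$. By induction it contains every $C_m$, and hence $K$.

Define $T=T_0$ on $D_0$ and $T(d_n)=\{n\rho\,\lambda(Pd_n)\,e_n\}$. Let $g_j=f_j\circ P$ on $K$ and $g_j=+\infty$ outside $K$. Both $g_j$ are potentials of $T$. Indeed, (1) is inherited from $f_j$ at the points of $D_0$, and at $d_n$ it follows from (13) and $K\subseteq H_n$.

At every point of $D$, at least one of $g_1|_D$ and $g_2|_D$ is continuous. So $T$ is $\sigma$-cyclically monotone by (4). A relatively continuous potential of $T$ would restrict on $\mathbb R^2$ to one of $T_0$, contrary to Proposition 11. □

**FINAL CONCLUSION.** For subdifferentials, and more generally under (A), (B) or (C), $\sigma$-cyclic monotonicity is equivalent to the existence of a relatively continuous potential. For arbitrary operators this role is played by stable cyclic monotonicity. We have not decided whether the norm bound in (A) can be removed, that is, whether (5) holds for every selection of $\partial f$ defined on all of $\operatorname{dom}(\partial f)$. By cases (B) and (C), a counterexample would have to be infinite dimensional, with $\operatorname{dom}(\partial f)$ nonconvex and with the closure of $\operatorname{dom}(f)$ having empty relative interior.
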